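# An Inherent Accuracy–Dimension Tradeoff for Quantum Algorithms on Multi-Round Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of estimating, to additive error $\epsilon$, the value of a zero-sum game with bounded payoffs in which two players simultaneously choose one of $n$ actions in each of $d$ rounds. For every fixed $d$, we show that its quantum query complexity is
$$\min\{\,n^{d/2}\epsilon^{-(d+1)},\ \ n^{d}\epsilon^{-1},\ \ n^{2d}\,\}.$$
The lower bound holds up to polylogarithmic factors. The upper bound has a further factor $\epsilon^{-\zeta}$, for any fixed $\zeta>0$.

Classically, $\widetilde O(n^d\epsilon^{-2})$ queries suffice. A quadratic quantum speedup in the dimension therefore forces the accuracy exponent up from $2$ to $d+1$. For these games, this determines the accuracy–dimension tradeoff that Bouland, Getachew, Jin, Sidford and Tian asked about. The main ingredient is a matrix game that is nearly maximally hard for quantum algorithms, yet passes small differences in its entries on to its value with only polylogarithmic loss.

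## 1 Introduction

Quantum optimization algorithms often gain in the dimension and lose in the accuracy. For $n\times n$ zero-sum games, the classical bound is $\widetilde O(n\epsilon^{-2})$ [GK95], while the quantum algorithm of [vAG19] uses $\widetilde O(\sqrt n\,\epsilon^{-3})$ queries. Bouland, Getachew, Jin, Sidford and Tian [BGJST23] lowered the exponent $3$ to $2.5$. Their work was motivated by a broader question, which we paraphrase.

> *How much accuracy must a quantum optimization algorithm give up in return for a better dependence on the dimension?*

Their progress suggests that the loss might be an artifact of the available techniques. We show that it is unavoidable once a game lasts more than one round, and that it grows without bound with the number of rounds. We also find the exchange rate: each factor of $n$ saved costs two factors of $1/\epsilon$.

### 1.1 Multi-round zero-sum games

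The value of a matrix $\mathbf G\in\mathbb R^{n\times n}$ is $\mathrm{val}(\mathbf G):=\min_{u\in\Delta^n}\max_{v\in\Delta^n}u^\top\mathbf Gv$, where $\Delta^n$ is the probability simplex.

In a *$d$-round game*, the players choose actions $i,j\in[n]$ simultaneously, observe both choices, and continue. After $d$ rounds, a payoff in $[-1,1]$ is read from an array $\mathbf A$ indexed by the $n^{2d}$ histories. Formally, a $0$-round game is a number, which is its own value. A $d$-round game is an $n\times n$ array of $(d-1)$-round games $\mathbf A_{ij}$, and
$$\mathrm{val}(\mathbf A):=\mathrm{val}\big([\mathrm{val}(\mathbf A_{ij})]_{i,j\in[n]}\big).$$
These are finite-horizon Markov games [Sha53] played on a tree, and $d=1$ gives matrix games. Let $Q_d(n,\epsilon)$ and $R_d(n,\epsilon)$ be the quantum and randomized query complexities of estimating $\mathrm{val}(\mathbf A)$ within $\epsilon$.

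**Our result.** We determine $Q_d$ over the whole range of $n$ and $\epsilon$.

**Theorem 1.** *Fix $d\ge1$ and $\zeta>0$. For $n\ge2$ and $\epsilon\in(0,\frac12]$, let*
$$B_d(n,\epsilon):=\min\{n^{d/2}\epsilon^{-(d+1)},\ n^d\epsilon^{-1},\ n^{2d}\}.$$
*Then*
$$\widetilde\Omega\big(B_d(n,\epsilon)\big)\le Q_d(n,\epsilon)\le\widetilde O\big(B_d(n,\epsilon)\,\epsilon^{-\zeta}\big),\qquad R_d(n,\epsilon)=\widetilde O(n^d\epsilon^{-2}).$$

The classical exponent of $n$ is optimal, because a game whose payoffs depend only on the maximizer's actions computes an OR of $n^d$ bits. The tradeoff follows from the theorem.

**Corollary 1.** *Fix $d\geq 1$ and $a\in[0,d/2]$. The bound $Q_d(n,\epsilon)=\widetilde O(n^{d-a}\epsilon^{-c})$, for all $n$ and $\epsilon$, is true if $c>2a+1$ and false if $c<2a+1$.*

We note three consequences.

- With two rounds, reducing the dimension dependence from $n^2$ to $n$ requires accuracy dependence $\epsilon^{-3}$. The lower bound holds for all $n\ge\epsilon^{-2}$, so the loss cannot be moved into an additive term.
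- An algorithm that keeps the classical rate $\epsilon^{-2}$ saves at most a factor $\widetilde O(\sqrt n)$ out of $n^d$, however large the constant $d$ is.
- At $\epsilon=n^{-1/2}$ we have $Q_d=\widetilde\Omega\big(R_d^{\,1-1/(2d+2)}\big)$. For large $d$ almost no quantum speedup remains, although $1/\epsilon$ is only the $4d$-th root of the input size.

### 1.2 Hardness that preserves gaps

The factor $\sqrt n/\epsilon$ per round has a simple explanation. An $\epsilon$-optimal strategy may need $K\approx\epsilon^{-2}$ actions. Finding $K$ items among $n$ takes $\sqrt{nK}$ quantum evaluations, whereas $n$ classical evaluations suffice for any $K$. If every evaluation must solve a subgame to accuracy about $\epsilon$, these factors multiply across rounds.

To prove this, we need a way to combine the outcomes of $K$ searches into one value. It must have quantum query complexity about $K$, and it must turn input gaps of size $\epsilon$ into an output gap of about $\epsilon$. A minimum preserves gaps, but has complexity only $\sqrt K$. An exact average has complexity $K$, but shrinks gaps by a factor $K$.

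**Our result.** We construct a network of maxima and averages that has both properties (Proposition 1). It has size $K$, needs $\widetilde\Omega(K)$ queries, and shrinks gaps by a polylogarithmic factor. We then show that a single simultaneous move evaluates this network at scale $K^{-1/2}$ (Proposition 2).

### 1.3 Related work

**Table 1. Query bounds for zero-sum games**, omitting polylogarithmic factors. The earlier algorithms also output an equilibrium.

| Source | Rounds | Type | Queries |
|---|---|---|---|
| [GK95] | 1 | classical algorithm | $n\epsilon^{-2}$ |
| [vAG19] | 1 | quantum algorithm | $\sqrt n\,\epsilon^{-3}$ |
| [BGJST23] | 1 | quantum algorithm | $\sqrt n\,\epsilon^{-2.5}$ |
| [SJLM26] | 1 | quantum algorithm | $n\epsilon^{-4/3}$ |
| [SJLM26, Sen26] | 1 | quantum lower bound | $\sqrt{n\min\{n,\epsilon^{-1}\}}$ |
| Theorem 1 | fixed $d$ | quantum algorithm | $B_d(n,\epsilon)\,\epsilon^{-\zeta}$ |
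| Theorem 1 | fixed $d$ | quantum lower bound | $B_d(n,\epsilon)$ |

**Games.** For $d=1$, Theorem 1 tightens the earlier bounds for value estimation, but the accuracy exponent is still the classical one. The loss relative to classical algorithms begins at $d=2$.

Games in which the players take turns behave differently. Boolean game trees admit square-root query algorithms [FGG08, Rei11]. Raat et al. [RIW+26] show that at fixed depth, with chance moves, the speedup in the branching factor is compatible with accuracy dependence $\epsilon^{-1}$. Theorem 1 rules out such a result for simultaneous moves.

**Lower bound techniques.** Composed Boolean functions were embedded in linear programs in [vAGGdW20]. Our network follows the strategy of Bun and Thaler [BT17], developed further by Sherstov [She22], of repeatedly composing with OR and compressing the input. We work with bounded indistinguishability [BIVW16], and Lemma 1 is a variant of Špalek's dual polynomial for OR [Špa08].

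Our application needs nearly linear total size and a gap that survives replacing AND by averaging. We obtain both by compressing with a Bloom filter [Blo70] and analyzing it through expansion, in the spirit of [Sie04]. The embedding starts from the standard linear program for a Markov decision process [Man60].

**Algorithmic techniques.** Our solver combines proximal steps with relative error [SS99], estimation of differences of iterates [CJST19], and multilevel Monte Carlo [Gil08, ALL+21]. As in [vAG19, BGJST23], it stores Gibbs weights implicitly and samples them by amplitude amplification.

### 1.4 Future work

Our bounds count queries, and we do not analyze running time. We treat $d$ as a constant, and our polylogarithmic factors are large and unoptimized. It remains open to find the dependence on growing $d$ at fixed accuracy, and to remove the factor $\epsilon^{-\zeta}$ for general $d$.

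### 1.5 Organization

Section 2 fixes the model and the known results we use. Section 3 derives Theorem 1 from three propositions. Section 4 proves the two propositions behind the lower bound. Appendices A and B prove the one behind the upper bounds.

## 2 Preliminaries

**General notation.** The symbols $\widetilde O$ and $\widetilde\Omega$ hide polylogarithmic factors in $n/\epsilon$, with constants and exponents that may depend on $d$ and $\zeta$. We write $\log$ for the binary logarithm and $e_s$ for a standard basis vector. Products, quotients, square roots, $\ln$ and $\exp$ act entrywise on vectors.

The value of a game is $1$-Lipschitz in the maximum norm of the payoffs. It commutes with adding a constant and with positive scaling, and it is unchanged by duplicating actions.

**Computation and access model.** A query maps $|\omega\rangle|s\rangle$ to $|\omega\rangle|s\oplus\mathbf A_\omega\rangle$, where $\omega$ is a history and payoffs have $\Theta(\log(n/\epsilon))$ bits. All other operations are free. Algorithms have worst-case query bounds and succeed with probability at least $2/3$. By deferring measurements, any algorithm can be run coherently as a subroutine.

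**Known results.** For a partial Boolean function $f$, let $Q(f)$ be its bounded-error quantum query complexity. Let $\mathrm{TH}_M$ be the partial function on $M$ bits that equals $1$ at Hamming weight $\lceil M/2\rceil$ and $0$ at weight $\lceil M/2\rceil-1$.

- **(F1)** The acceptance probability of a $t$-query algorithm is a polynomial of degree at most $2t$ in the input bits [BBC+01].
- **(F2)** $Q(\mathrm{OR}_J)=\Omega(\sqrt J)$ and $Q(\mathrm{TH}_M)=\Omega(M)$ [BBC+01, NW99].
- **(F3)** For partial Boolean functions, $Q(f\circ g)=\Omega(Q(f)Q(g))$, where each input of $f$ is a copy of $g$ on its own variables [HLŠ07, Rei11, Kim13].
- **(F4)** The mean of an algorithm's output in $[-1,1]$ can be estimated within $\delta$ using $O(1/\delta)$ runs. If an algorithm accepts with probability at least $p$, an accepting output can be found using $O(p^{-1/2})$ runs [BHMT02].

We also use one elementary fact. For $K$ a power of two, let $\mathcal H_K$ be the set of rows of the $K\times K$ Sylvester–Hadamard matrix. One of these rows is $\mathbf 1$.

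- **(F5)** Every $x\in\mathbb R^K$ can be written as $\sum_{h\in\mathcal H_K}\hat x_hh$ with $\sum_h|\hat x_h|\le\|x\|_2$.

Indeed, $\hat x_h=\langle h,x\rangle/K$ gives $\|\hat x\|_2=\|x\|_2/\sqrt K$, and Cauchy–Schwarz applies.

## 3 Overview of approach

Both sides of Theorem 1 come from statements about a single round that can be iterated.

### 3.1 Lower bounds from a composable round

**Definition 1 (Decision network).** A *decision network* of depth $L$ has layers of nodes numbered $0,\dots,L$. The nodes in layer $L$ are *terminals*. Each node in a layer $\ell<L$ has a nonempty set of *actions*. Each action has a nonempty *list* of nodes in layer $\ell+1$, with repetitions allowed. The *size* is the total number of nodes and actions.

Given a bit $z_s$ for each terminal $s$, set $V_z(s):=z_s$. At other nodes set
$$V_z(s):=\max_{\text{actions }a\text{ of }s}\ \big(\text{average of }V_z\text{ over the list of }a\big).$$
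Let $V(z)$ be the average of $V_z$ over layer $0$.

A *policy* selects one action at each nonterminal node. It defines a walk that starts at a uniform node of layer $0$ and repeatedly moves to a uniform entry of the selected list. Given parameters $K$ and $\lambda$, define the partial function
$$f(z):=\begin{cases}1&\text{if some policy's terminal distribution }\pi\text{ is supported on }\{s:z_s=1\}\text{ and has }\|\pi\|_2^2\le\lambda/K,\\0&\text{if }V(z)\le1-1/\lambda.\end{cases}$$
The first case implies $V(z)=1$, so the cases are disjoint.

**Proposition 1.** *There is an absolute constant $c_0\ge2$ such that the following holds for all sufficiently large $K$ and all $\lambda\ge\log^{c_0}K$. Some decision network of size at most $K$ and depth at most $\lambda-1$ has $Q(f)\ge K/\lambda$.*

Fix such a network. Let $M\le K$ be powers of two, let $n\ge6K$, and put $J:=\lfloor n/(2K)\rfloor$. Define
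$$F_M:=f\circ\mathrm{OR}_J\circ\mathrm{TH}_M.$$
An input $y$ has one block of $M$ bits for each terminal $s$ and each $j\in[J]$. To *shuffle* $y$ is to permute each block independently and uniformly. Shuffling preserves $F_M(y)$.

**Proposition 2.** *Let $0<\sigma\le\min\{1,M/\sqrt K\}$ and $\gamma:=\sigma/(4\lambda^2M)$. There is an $n\times n$ matrix $\mathbf G(y)$ with the following properties.*

1. *Each entry is either a constant in $[-3,3]$, or such a constant plus $\sigma$ times one bit of $y$.*
2. *If $y$ is in the domain of $F_M$ and $y'$ is its shuffle, then $\mathrm{val}(\mathbf G(y'))=\gamma F_M(y)$ with probability at least $1-2Me^{-2\lambda}$.*

The case $M=1$ produces the tradeoff. It multiplies the query complexity by about $\sqrt{nK}$ and divides the gap only by $4\lambda^2$.

**Proof of the lower bound in Theorem 1.** Put
$$\lambda:=\log^{c_0}n,\qquad E:=\frac1{16d\,(4\lambda^2)^d\,\epsilon}.$$
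Suppose first that $\min\{n/6,E^2\}$ is below a large constant depending on $d$. Then $n=O(1)$ or $1/\epsilon=\widetilde O(1)$, so $B_d=\widetilde O(n^{d/2})$. The embedding of $\mathrm{OR}_{n^d}$ with payoffs $\pm1$ gives the claim.

Otherwise, let $K$ be the largest power of four that is at most $\min\{n/6,E^2\}$. Let $P$ be the largest power of two that is at most $\min\{E,K^d\}$. Then $\sqrt K\le P\le K^d$. We can therefore write $P=M_1\cdots M_d$, where the $M_\ell\le K$ are powers of two and $M_1\ge\sqrt K$.

Let $F:=F_{M_d}\circ\dots\circ F_{M_1}$. By Proposition 1, (F2) and (F3),
$$Q(F)=\Omega\Big(\big(\sqrt{nK}/\lambda\big)^dP\Big).\tag{1}$$

We reduce $F$ to value estimation. Let $\gamma_0:=1$ and $\gamma_\ell:=\gamma_{\ell-1}/(4\lambda^2M_\ell)$. Since $M_1\ge\sqrt K$, we have $\gamma_{\ell-1}\le\min\{1,M_\ell/\sqrt K\}$ for every $\ell\ge 1$.

For each $F_{M_\ell}$ gate we build an $\ell$-round game whose value is $\gamma_\ell$ times the gate's output. An input bit is its own $0$-round game. At an $F_{M_\ell}$ gate, shuffle its inputs and take the matrix of Proposition 2 with $\sigma=\gamma_{\ell-1}$. Replace each constant entry by a constant subgame. Replace each entry $\theta+\gamma_{\ell-1}y_i$ by the game already built for $y_i$, with $\theta$ added to all its payoffs.

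There are at most $n^{2d}$ gates. By a union bound, all the games have their intended values with probability at least $1-2n^{2d+1}e^{-2\lambda}\ge0.99$. Each payoff depends on at most one input bit and has magnitude at most $3d+1\leq 4d$.

After division by $4d$, the final value is $F\cdot\gamma_d/(4d)$. Since $P\le E$, we have $\gamma_d/(4d)\ge4\epsilon$. An $\epsilon$-estimate thus determines $F$, even after rounding the payoffs within $\epsilon/2$. Hence $Q_d(n,\epsilon)=\Omega(Q(F))$.

If $n\ge\epsilon^{-2}$, then $K=\widetilde\Omega(\epsilon^{-2})$ and $P=\widetilde\Omega(\epsilon^{-1})$. Otherwise $K=\widetilde\Omega(n)$ and $P=\widetilde\Omega(\min\{\epsilon^{-1},n^d\})$. In both cases (1) is $\widetilde\Omega(B_d)$. ∎

### 3.2 Upper bounds from a composable solver

We need a solver for matrices whose entries are available only through estimates.

**Proposition 3.** *Let $\mathbf G\in[-1,1]^{n\times n}$ and $\epsilon\in(0,\frac12]$.*

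*(a) For each fixed $\zeta>0$ there is $\delta_0=\widetilde\Omega(\epsilon^{1+\zeta})$ with the following property. Suppose that, for all $\delta\in[\delta_0,\frac12]$, any entry of $\mathbf G$ can be estimated within $\delta$ using $C/\delta$ quantum queries. Then $\mathrm{val}(\mathbf G)$ can be estimated within $\epsilon$ using $\widetilde O\big(C\epsilon^{-1-\zeta}\min\{n,\sqrt n/\epsilon\}\big)$ quantum queries.*

*(b) There is $\delta_0=\widetilde\Omega(\epsilon)$ such that, if these entry estimates cost $C/\delta^2$ classical queries, then $\widetilde O(Cn\epsilon^{-2})$ classical queries suffice.*

**Proof of the upper bounds in Theorem 1.** Let $m(\epsilon):=\min\{n,\sqrt n/\epsilon\}$. We show by induction on $d$ that $Q_d=\widetilde O(m(\epsilon)^d\epsilon^{-1-\zeta})$ for every fixed $\zeta>0$. For $d=0$, one query suffices.

For the inductive step, apply Proposition 3(a) to the matrix of subgame values, with a small parameter $\zeta'$. The inductive hypothesis, also with $\zeta'$, allows
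$$C=\widetilde O\big(m(\delta_0)^{d-1}\delta_0^{-\zeta'}\big)=\widetilde O\big(m(\epsilon)^{d-1}\epsilon^{-O(d\zeta')}\big).$$
Taking $\zeta'$ small enough completes the step. Reading all payoffs costs $n^{2d}$, and $B_d=\min\{m(\epsilon)^d/\epsilon,\ n^{2d}\}$.

The same induction with part (b) and $C=\widetilde O(n^{d-1})$ bounds $R_d$. ∎

**Proof of Corollary 1.** At $n=\epsilon^{-2}$ we have $B_d=\epsilon^{-2d-1}$, which forces $c\ge2a+1$. Conversely, $m(\epsilon)\le n^{1-\theta}(\sqrt n/\epsilon)^\theta$ for $\theta=2a/d\in[0,1]$. Hence $B_d\le n^{d-a}\epsilon^{-2a-1}$. ∎

## 4 Construction of a hard round

### 4.1 Encoding one bit

We first encode a bit as a sparse string. The OR of the string usually reveals the bit, while any few coordinates reveal nothing.

**Lemma 1.** *Let $r\ge1$ and $m=64r^4$. There are distributions $\nu_0,\nu_1$ on $\{0,1\}^m$ such that:*

1. *they have the same marginal on every set of at most $r$ coordinates;*
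2. *a sample from $\nu_1$ is always nonzero, and a sample from $\nu_0$ is nonzero with probability at most $1/16$;*
3. *both have expected Hamming weight at most $4$.*

*Proof.* For $j\in[r]$, let $a_j:=64j^4$ and $\theta_j:=\prod_{l\in[r]\setminus\{j\}}\frac{1-a_l}{a_j-a_l}$. Then
$$|\theta_j|\le\prod_{l\ne j}\frac{l^2}{|j^2-l^2|}\ \prod_{l\ne j}\frac{l^2}{j^2+l^2}\le\frac{2(r!)^2}{(r-j)!\,(r+j)!}\cdot2^{-(j-1)}\le2^{2-j},$$
so $\sum_j|\theta_j|\le4$.

Let $p$ be a polynomial of degree at most $r$. Lagrange interpolation of $(p(w)-p(0))/w$ at the points $a_j$ gives
$$p(1)-p(0)-\sum_j\frac{\theta_j}{a_j}\big(p(a_j)-p(0)\big)=0.$$
Read the left side as the integral of $p$ against a signed measure on $\{0,1,a_1,\dots,a_r\}$. This measure has mass $1$ at the point $1$ and negative mass at $0$. Its positive and negative parts have equal total mass, which is at least $1$. Normalize them to distributions $\omega_1$ and $\omega_0$, respectively.

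These distributions share their first $r$ moments. Also $\omega_1(0)=0$, and $\omega_0$ puts mass at most $\sum_j|\theta_j|/a_j\le1/16$ away from $0$. The mean of $\omega_0$, and hence of $\omega_1$, is at most $\sum_j|\theta_j|\le4$.

To sample from $\nu_\xi$, draw $w\sim\omega_\xi$ and output a uniform string of weight $w$. The probability that $k\le r$ given coordinates all equal $1$ is a degree-$k$ polynomial in $w$. This proves the first property. ∎

### 4.2 Proof of Proposition 1

**Parameters.** In this subsection $K$ is large, and $o(1)$ refers to $K\to\infty$. Put $\Lambda:=\log K$. Layer $\ell$ has $k_\ell$ nodes. A second parameter $t_\ell$ measures how many of these nodes must be inspected to learn anything. Let $\rho_\ell:=k_\ell/t_\ell$.

Start with $k_0:=\lfloor\sqrt K/\Lambda^{105}\rfloor$ and $t_0:=1$. While $\rho_\ell>\Lambda^{1700}$, set
$$D_\ell:=\lfloor\rho_\ell^{1/40}\rfloor,\qquad r_\ell:=256D_\ell^2,\qquad m_\ell:=64r_\ell^4=2^{38}D_\ell^8,$$
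$$k_{\ell+1}:=64D_\ell k_\ell,\qquad t_{\ell+1}:=t_\ell r_\ell/4.$$
Let $L$ be the first index with $\rho_L\le\Lambda^{1700}$.

For $\ell<L$ we have $\rho_{\ell+1}=\rho_\ell/D_\ell\ge1$ and $D_\ell\ge\rho_\ell^{1/50}\ge\Lambda^{34}$. Thus $\log\rho_{\ell+1}\le0.98\log\rho_\ell$, which gives $L\le50\ln\Lambda$. Moreover $k_\ell\rho_\ell=64^\ell k_0^2$, so
$$k_L\ge t_L=64^Lk_0^2/\rho_L^2\ge K/\Lambda^{O(1)}.\tag{2}$$

Give each node in layer $\ell<L$ exactly $m_\ell$ actions. Give each action a list of $D_\ell$ independent uniform nodes of layer $\ell+1$. Since $1+m_\ell\le\rho_\ell$, the size is at most $\sum_\ell k_\ell\rho_\ell\le2\cdot64^Lk_0^2\le K$.

**The encoding.** We encode a secret bit $\xi$ by assigning a *mark* in $\{0,1\}$ to every node. All nodes in layer $0$ have mark $\xi$. For $\ell=0,\dots,L-1$, do the following.

1. Each node in layer $\ell$ independently samples a string from Lemma 1 with $r=r_\ell$, using its mark to choose between $\nu_0$ and $\nu_1$. The ones in the string designate its *active* actions.
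2. A node in layer $\ell+1$ gets mark $1$ exactly when it occurs in the list of an active action.

Let $z$ be the vector of terminal marks.

**Lemma 2.** *With probability $1-o(1)$ over the network, the distribution of any fewer than $t_L$ coordinates of $z$ does not depend on $\xi$.*

*Proof.* Fix $\ell<L$ and omit it from subscripts. For a set $S$ in layer $\ell+1$, call a node in layer $\ell$ *heavy* if at least $r$ of its $mD$ list entries lie in $S$.

If $|S|=t_{\ell+1}=tr/4$, then each node is heavy independently, with probability at most
$$(mD/\rho_{\ell+1})^r=(mD^2/\rho)^r\le(2^{38}\rho^{-3/4})^r.$$
The probability that some such $S$ has at least $t$ heavy nodes is therefore at most
$$\binom{k_{\ell+1}}{t_{\ell+1}}\binom kt(2^{38}\rho^{-3/4})^{tr}\le(e\rho)^{tr/4}(e\rho)^t(2^{38}\rho^{-3/4})^{tr}\le(2^{39}\rho^{-1/4})^{tr}\le2^{-r}.$$
So with probability $1-o(1)$, for every $\ell$, every set of at most $t_{\ell+1}$ nodes has fewer than $t_\ell$ heavy nodes. Fix such a network.

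We prove by induction that the marks on any fewer than $t_\ell$ nodes of layer $\ell$ have a distribution that does not depend on $\xi$. This is vacuous for $\ell=0$.

Let $S$ be a set of fewer than $t_{\ell+1}$ nodes in layer $\ell+1$. Given the marks in layer $\ell$, the probability that all marks in $S$ are zero is
$$\prod_{s\in\text{layer }\ell}\Pr\big[\text{no active action of }s\text{ has a list meeting }S\ \big|\ \text{mark of }s\big].$$
If $s$ is not heavy, its factor involves fewer than $r_\ell$ actions. By Lemma 1, that factor does not depend on the mark of $s$. The product is thus a function of fewer than $t_\ell$ marks, and by induction its expectation does not depend on $\xi$. Applying this to all subsets of $S$ and using inclusion–exclusion completes the step. ∎

In the next two lemmas, probabilities are over both the network and the encoding.

**Lemma 3.** *If $\xi=0$, then $V(z)\le1-\Lambda^{-16}$ with probability $1-o(1)$.*

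*Proof.* First reveal, from layer $0$ onward, which actions are active and the lists of those actions. This determines all marks.

We have $k_\ell\ge k_0$ and $m_\ell=O(k_0^{1/5})$. By Lemma 1 and Hoeffding's inequality, with probability $1-o(1)$ both of the following hold in every layer $\ell<L$.

- There are at most $8k_\ell$ active actions.
- At most $k_\ell/8$ nodes with mark $0$ have an active action.

The first statement implies that the fraction of nodes with mark $1$ in layer $\ell+1$ is at most $8k_\ell D_\ell/k_{\ell+1}=1/8$. Layer $0$ has no such nodes. Hence in each layer $\ell<L$, at least three quarters of the nodes have no active action.

The lists of the inactive actions are still independent and uniform. Reveal them from layer $L-1$ back to layer $0$. Let $W_\ell$ be the average of $1-V_z$ over layer $\ell$, so that $W_L\ge7/8$.

When we reach layer $\ell$, the function $V_z$ is already determined on layer $\ell+1$. Put $\eta:=\Lambda^{-16}$. For each inactive action in layer $\ell$, the average of $1-V_z$ over its list is at least $W_{\ell+1}-\eta$, except with probability $\exp(-2D_\ell\eta^2)\le\exp(-2\Lambda^2)$. There are at most $K$ actions, so with probability $1-o(1)$ this holds for all inactive actions.

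Every node with no active action then has $1-V_z\ge W_{\ell+1}-\eta$, and every node has $1-V_z\ge0$. Therefore $W_\ell\ge\frac34(W_{\ell+1}-\eta)$, and
$$W_0\ge\tfrac78\big(\tfrac34\big)^L-3\eta\ge\tfrac78\Lambda^{-15}-3\Lambda^{-16}\ge\Lambda^{-16}.\qquad∎$$

**Lemma 4.** *If $\xi=1$, then with probability $1-o(1)$ some policy has a terminal distribution $\pi$ supported on $\{s:z_s=1\}$ with $\|\pi\|_2^2\le\Lambda\,65^L/k_L$.*

*Proof.* Every node with mark $1$ has an active action. Select its first one, and select arbitrarily at other nodes. The resulting walk visits only nodes with mark $1$. Let $\pi_\ell$ be its distribution in layer $\ell$.

The lists in layer $\ell$ are independent of $\pi_\ell$ and of the selections in that layer. So $\pi_{\ell+1}$ is obtained by splitting each mass $\pi_\ell(s)$ into $D_\ell$ equal pieces and placing the pieces independently and uniformly. It follows that
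$$\mathbb E\|\pi_{\ell+1}\|_2^2\le\frac{\mathbb E\|\pi_\ell\|_2^2}{D_\ell}+\frac1{k_{\ell+1}}.$$
By induction, $k_\ell\,\mathbb E\|\pi_\ell\|_2^2\le65^\ell$. Markov's inequality finishes the proof. ∎

**Completing the proof.** Take $c_0$ large enough. By (2), Lemmas 2–4 and averaging, some fixed network satisfies the conclusion of Lemma 2 and has $\Pr[f(z)=\xi]\ge0.95$ for both values of $\xi$.

An algorithm for $f$ accepts with probability above $0.6$ when $\xi=1$ and below $0.4$ when $\xi=0$. If it made fewer than $t_L/2$ queries, these probabilities would be equal, by (F1) and Lemma 2. Thus $Q(f)\ge t_L/2\ge K/\lambda$. ∎

### 4.3 Proof of Proposition 2

The maximizer will play a flow through the network. The minimizer will either test flow conservation or inspect the input.

Identify the nodes with a subset of $[K]$. Let $\mu\in\mathbb R^K$ be the uniform distribution on layer $0$, and put $\kappa:=1/(2\lambda)$. Write the input bits as $y_{s,j,i}$ with $i\in[M]$. Let $\bar y_{s,j}$ be the value of $\mathrm{TH}_M$ on block $(s,j)$, and let $z_s:=\max_j\bar y_{s,j}$. Then $F_M(y)=f(z)$.

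**The matrix.** Each column $\alpha$ is described by two vectors, $\phi_\alpha\in\mathbb R^K$ and $\psi_\alpha\in\mathbb R^M$.

| Column $\alpha$ | $\phi_\alpha$ | $\psi_\alpha$ |
|---|---|---|
| action $a$ of node $s$ | $e_s$ minus the empirical distribution of the list of $a$ | $0$ |
| block $(s,j)$ | $e_s$ | $\sigma\big(y_{s,j,i}-\lceil M/2\rceil/M\big)_{i\in[M]}$ |
| correction, one for each sign and each $h\in\mathcal H_M\setminus\{\mathbf 1\}$ | $0$ | $\pm h$ |
| slack | $0$ | $0$ |

There are $2K$ *test rows*, indexed by $h\in\pm\mathcal H_K$, with entries $\langle h,\phi_\alpha-\kappa\mu\rangle$. There are $M$ *data rows*, indexed by $i\in[M]$, with entries $\psi_\alpha(i)$. Call this matrix $\mathbf G_0$. The uniform mixture of test rows shows that $\mathrm{val}(\mathbf G_0)\le0$.

**The case $f(z)=0$.** Let $W\in[0,1]^K$ equal $1-V_z$ on the nodes and $0$ elsewhere. Then:

- $\langle W,\mu\rangle\ge1/\lambda$;
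- $\langle W,\phi_a\rangle\le0$ for every action $a$;
- $\langle W,\phi_{s,j}\rangle=1-z_s\le1-\bar y_{s,j}$ for every block.

The average entry of $\psi_{s,j}$ is $\frac\sigma M(\bar y_{s,j}-1)$, and every other $\psi_\alpha$ has average $0$.

Since $\sigma/M\le K^{-1/2}$, the vector $\frac\sigma MW$ has Euclidean norm at most $1$. By (F5), it is a convex combination of vectors in $\pm\mathcal H_K$. Let the minimizer play this combination of test rows with probability $\frac12$, and a uniform data row otherwise. Every column $\alpha$ then receives
$$\frac12\Big(\frac\sigma M\langle W,\phi_\alpha-\kappa\mu\rangle+\frac1M\sum_i\psi_\alpha(i)\Big)\le-\frac{\sigma\kappa}{2M\lambda}=-\gamma.$$
So $\mathrm{val}(\mathbf G_0)\le-\gamma$ for every shuffle.

**The case $f(z)=1$.** Fix a policy witnessing $f(z)=1$, with distribution $\pi_\ell$ in layer $\ell$. For each $s$ in the support of $\pi_L$, fix $j(s)$ with $\bar y_{s,j(s)}=1$. These choices do not depend on the shuffle.

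For each node $s$ in a layer $\ell<L$, put weight $\kappa\pi_\ell(s)$ on its selected action. Put weight $\kappa\pi_L(s)$ on block $(s,j(s))$. The total weight is $\kappa(L+1)\le\frac12$. The weighted sum of the vectors $\phi_\alpha$ telescopes to $\kappa\mu$.

The weighted sum of the vectors $\psi_\alpha$ is a vector $g\perp\mathbf 1$, with
$$g_i=\kappa\sigma\sum_s\pi_L(s)\big(y'_{s,j(s),i}-\lceil M/2\rceil/M\big).$$
For fixed $i$, the summands are independent, have mean zero, and lie in intervals of length $\pi_L(s)$. Since $\|\pi_L\|_2^2\le\lambda/K$, Hoeffding's inequality gives $|g_i|\le\kappa\sigma\lambda/\sqrt K$ except with probability $2e^{-2\lambda}$. If this holds for all $i$, then $\|g\|_2\le\frac12$.

By (F5), correction columns of total weight at most $\frac12$ cancel $g$ exactly. Put all remaining weight on the slack column. Every row now has payoff $0$, so $\mathrm{val}(\mathbf G_0)=0$.

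**Normalization.** Append a column whose entries all equal $-\gamma$. The value becomes $\max\{\mathrm{val}(\mathbf G_0),-\gamma\}$. Then add $\gamma$ to all entries, which makes the value $\gamma F_M(y)$.

The entries have the required form. There are at most $3K\le n$ rows and at most $K+KJ+2M\le n$ columns. Duplicate rows and columns to reach size $n\times n$. ∎

## Appendix A. Estimating the value with a difference oracle

**Setup.** Let $\mathbf B$ have entries $(\mathbf G_{ij}+3)/4\in[\frac12,1]$. Put $\nu:=\mathrm{val}(\mathbf B)$ and $N:=2n$. It suffices to estimate $1/\nu\in[1,2]$ within a small constant times $\epsilon$. For $z=(u,v)\in\mathbb R_{\ge0}^N$, define
$$\Phi(z):=(\mathbf 1-\mathbf Bv,\ \mathbf B^\top u-\mathbf 1)=\mathbf Sz+\chi.$$
Here $\chi=(\mathbf 1,-\mathbf 1)$, and $\mathbf S$ is skew-symmetric with entries in $[-1,1]$.

Write $|x|:=\|x\|_1$ and
$$\mathrm{KL}(x,p):=\sum_i\Big(x_i\ln\frac{x_i}{p_i}-x_i+p_i\Big),\qquad H(x,z):=\|\sqrt x-\sqrt z\|_2.$$
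We use the standard relations
$$H(x,z)^2\le\mathrm{KL}(x,z),\qquad|z-x|\le H(x,z)\big(2\sqrt{|x|}+H(x,z)\big),\tag{3}$$
$$\mathrm{KL}(x,p)=\mathrm{KL}(x,z)+\mathrm{KL}(z,p)+\langle x-z,\ln(z/p)\rangle.\tag{4}$$

For a large absolute constant $C_0$, the parameters are
$$\bar\beta:=C_0\epsilon^{-1}\log N,\qquad b\ge C_0\log^2(N/\epsilon),\qquad T:=\lceil4b\ln(6b^4\bar\beta)\rceil\le b^2.$$
We choose $b$ at the end of Appendix B. The *depth* of $\beta>0$ is the least $j\ge0$ with $\beta b^{-j}\le b^{-5}$. The depth $\bar\jmath$ of $\bar\beta$ is at most $b/48$.

**Definition 2 (Difference oracle).** $\mathsf{Diff}(\beta,z,x)$ returns a vector $w$ with
$$\|w-\beta\mathbf S(z-x)\|_\infty\le b^{-5}H(x,z).$$
A call is *admissible* if $b^{-6}\le\beta\le\bar\beta$, $|x|\le b^2$ and $H(x,z)\le b$. For such a call, (3) gives $|z-x|\le3bH(x,z)$.

> **Algorithm 1: $\mathsf{Prox}(\beta,x,p)$**
>
> 1. If $\beta\le b^{-5}$, return $p$.
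> 2. Set $x_0:=x$ and $p_0:=p$. For $t=0,\dots,T-1$:
>    - $z_t:=\mathsf{Prox}(\beta/b,x_t,p_t)$
>    - $w_t:=\mathsf{Diff}(\beta/b,z_t,x_t)$
>    - $x_{t+1}:=x_t+(z_t-x_t)/b$ and $p_{t+1}:=p_t\exp(w_t)$
> 3. Return $p_T$.

**Lemma 5.** *Let $\beta\le\bar\beta$ have depth $j$. Let $x,p$ be positive vectors with $D:=\mathrm{KL}(x,p)\le1$ and $|x|\le b^2-24bj$. Then $\mathsf{Prox}(\beta,x,p)$ makes only admissible calls, and its output $z$ satisfies*
$$\|\ln(z/p)-\beta\mathbf S(z-x)\|_\infty\le b^{-3}\sqrt D.$$

*Proof.* We use induction on $j$. If $j=0$, the error is at most $\beta|p-x|\le3b^{-4}\sqrt D$.

For $j\ge1$, put $D_t:=\mathrm{KL}(x_t,p_t)$ and $y_t:=\mathrm{KL}(x_t,z_t)^{1/2}$. We show by induction on $t$ that
$$D_t\le\big(1-\tfrac1{2b}\big)^tD,\qquad|x_t|\le|x|+24b.\tag{5}$$
Given (5), the lemma applies to the call producing $z_t$. By (4), skew-symmetry and (3),
$$y_t^2\le D_t+b^{-3}\sqrt{D_t}\,y_t(2b+y_t)\le D_t+b^{-2}(D_t+y_t^2)+b^{-3}y_t^2.$$
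Thus $y_t^2\le(1+O(b^{-2}))D_t\le4D_t$. In particular, the call producing $w_t$ is admissible, and $|z_t|\le4b^2$.

The two error guarantees show that $q:=\ln(p_{t+1}/z_t)$ satisfies $\|q\|_\infty\le2b^{-3}\sqrt{D_t}$. By (4) and the convexity of $\mathrm{KL}(\cdot,z_t)$,
$$\begin{aligned}D_{t+1}&=\mathrm{KL}(x_{t+1},z_t)+\mathrm{KL}(z_t,p_{t+1})+\langle z_t-x_{t+1},q\rangle\\&\le\big(1-\tfrac1b\big)y_t^2+|z_t|\,\|q\|_\infty^2+3by_t\|q\|_\infty\\&\le\big(1-\tfrac1b+O(b^{-2})\big)D_t\ \le\ \big(1-\tfrac1{2b}\big)D_t.\end{aligned}$$
Consequently $\sum_{t'\le t}y_{t'}\le8b\sqrt D$. Since $|x_{t+1}|\le|x_t|+3y_t$, this proves (5) for $t+1$.

Finally, $\ln(p_T/p)=\sum_tw_t$ differs from $\beta\mathbf S(x_T-x)$ by at most $8b^{-4}\sqrt D$ in each coordinate. Replacing $x_T$ by $p_T$ adds an error of at most $3b\bar\beta\sqrt{D_T}\le\frac12b^{-3}\sqrt D$, by the choice of $T$. ∎

> **Algorithm 2: $\mathsf{ValueSolver}$**
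>
> 1. Set $z:=\mathbf 1/N$ and $\beta:=b^{-3}$.
> 2. While $\beta<\bar\beta$:
>    - $\beta:=\min\{\bar\beta,(1+1/b)\beta\}$
>    - $p:=\frac1N\exp\big(\mathsf{Diff}(\beta,z,0)+\beta\chi\big)$
>    - $z:=\mathsf{Prox}(\beta,z,p)$
> 3. Return $z=(u,v)$.

**Lemma 6.** *Algorithm 2 makes only admissible calls. Its output satisfies $|z|=O(\log N)$ and $\big||u|-1/\nu\big|=O(\epsilon/C_0)$.*

*Proof.* Call $z$ *$\beta$-centered* if $\|\ln(Nz)-\beta\Phi(z)\|_\infty\le b^{-2}$. The initial $z$ is $b^{-3}$-centered.

*Centered points have small mass.* Let $z^*$ be a pair of optimal strategies for $\mathbf B$, divided by $\nu$. Then $|z^*|\le4$, $\Phi(z^*)\le0$ and $\langle z^*,\Phi(z^*)\rangle=0$. By skew-symmetry,
$$\langle z-z^*,\Phi(z)\rangle=\langle z,\Phi(z^*)\rangle\le0.$$
For centered $z$, relations (3) and (4) now give
$$\tfrac12|z|-4\le\mathrm{KL}(z^*,z)\le\mathrm{KL}(z^*,\mathbf 1/N)+b^{-2}(|z|+4).$$
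Hence $|z|=O(\log N)$.

*Each iteration preserves centeredness.* Let $z$ be $\beta$-centered, and let $\beta'$ be the next parameter. The call $\mathsf{Diff}(\beta',z,0)$ is admissible and has error at most $b^{-4}$. Therefore $q_i:=\ln(p_i/z_i)$ is within $3b^{-2}$ of $(\beta'/\beta-1)\ln(Nz_i)$. In particular $q_i\le1$. Using $t\ln^2t\le1$ on $(0,1]$,
$$\mathrm{KL}(z,p)\le\sum_iz_iq_i^2\le O(b^{-2})\sum_iz_i\big(1+\ln^2(Nz_i)\big)=O(b^{-2}\log^3N)\le1.$$
Also $|z|\le b^2/2\le b^2-24b\bar\jmath$, so Lemma 5 applies. The new point $z'$ satisfies $\|\ln(Nz')-\beta'\Phi(z')\|_\infty\le b^{-4}+b^{-3}$, so it is $\beta'$-centered.

*The output determines the value.* The final $z$ is $\bar\beta$-centered, and $\sum_iz_i\ln(Nz_i)\ge-1$. So for some $\delta=O(\log N/\bar\beta)$ we have $\Phi(z)\le\delta\mathbf 1$ and $|u|-|v|=\langle z,\Phi(z)\rangle\ge-\delta$. The first inequality gives $\nu|u|\le1+\delta$ and $\nu|v|\ge1-\delta$. Together these imply $\big||u|-1/\nu\big|\le3\delta$. ∎

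Algorithm 2 runs $O(T)$ iterations. At recursion level $i\in\{0,\dots,\bar\jmath\}$ it makes $O(T^{i+1})$ calls to $\mathsf{Diff}$, each with $\beta\le\bar\beta b^{-i}$. Since $b\leq T\le b^2$, summing over all calls gives
$$\sum\beta=O\big(\bar\jmath\,T\,(T/b)^{\bar\jmath}\,\bar\beta\big),\qquad\sum\beta^2=O\big(\bar\jmath\,T\,\bar\beta^2\big).\tag{6}$$

## Appendix B. Implementing the difference oracle

We now prove Proposition 3. Let $\omega=1$ in the quantum case and $\omega=2$ in the classical case. "With high probability" means with failure probability an arbitrarily small inverse polynomial in $N/\epsilon$. For our choices of $b$ there are polynomially many subroutine calls, so all failures can be absorbed. We stop any run that exceeds its stated query budget.

### B.1 Averaging estimated entries

**Lemma 7.** *Given $i\in[N]$, an explicit vector $g\in\mathbb R^N$, and $\delta\in[8\delta_0,1]$, we can estimate $(\mathbf Sg)_i$ within $\delta|g|$ with high probability, using $\widetilde O(C\delta^{-\omega})$ queries.*

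*Proof.* Normalize so that $|g|=1$. Draw $l$ with probability $|g_l|$ and set $X:=\mathrm{sign}(g_l)\mathbf S_{il}$. Then $\mathbb EX=(\mathbf Sg)_i$. Choose $k^*$ with $\delta/8<2^{-k^*}\le\delta/4$.

For $1\le k\le k^*$, let $X_k\in[-1,1]$ estimate $X$ within $2^{-k}$ with high probability, and put $X_0:=0$. Let $Y_k$ be $X_k-X_{k-1}$, computed for the same $l$ and clipped to $[-3\cdot2^{-k},3\cdot2^{-k}]$. Clipping matters only when an estimate fails, so $|\sum_k\mathbb EY_k-\mathbb EX|\le\delta/2$.

Estimate each $\mathbb EY_k$ within $\delta/(2k^*)$. By (F4) or Hoeffding's inequality, this takes $\widetilde O((2^{-k}/\delta)^\omega)$ runs. Each run costs $\widetilde O(C2^{\omega k})$ queries. ∎

### B.2 Explicit vectors

Store all vectors explicitly. To answer $\mathsf{Diff}(\beta,z,x)$, apply Lemma 7 to every coordinate with $g=z-x$ and $\delta=1/(3b^6\beta)$, and multiply by $\beta$. An admissible call costs
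$$\widetilde O\big(b^{O(1)}CN\beta^\omega\big).\tag{7}$$

### B.3 Implicit vectors

The second quantum implementation avoids computing most coordinates. We first define its output, and then show how to simulate it.

**The estimator.** For a call $\mathsf{Diff}(\beta,z,x)$, put $\tau:=b^{12}\beta^2\ge1$. Draw independent uniform $U_l\in[0,1]$ for $l\in[N]$, and let
$$I:=\{l:U_l\le\tau(x_l+z_l)\},\qquad g_l:=\frac{z_l-x_l}{\min\{1,\tau(x_l+z_l)\}}\cdot\mathbf 1[l\in I].$$
Write $H=H(x,z)$. We have $\mathbb Eg=z-x$ and $\mathbb E|g|\le3bH$. For each $i$,
$$\mathrm{Var}\,(\mathbf Sg)_i\le\sum_l\frac{(z_l-x_l)^2}{\tau(x_l+z_l)}\le\frac{2H^2}\tau.$$
By the Chebyshev and Markov inequalities, with probability at least $4/5$,
$$|(\mathbf Sg)_i-(\mathbf S(z-x))_i|\le H\sqrt{20/\tau}\qquad\text{and}\qquad|g|\le30bH.\tag{8}$$

Form $\Theta(\log(N/\epsilon))$ independent copies of $g$. With high probability, for every $i$, a majority of the copies satisfy (8). Define $w_i$ as follows: estimate $(\mathbf Sg)_i$ for each copy by Lemma 7 with $\delta=b^{-10}/\beta$, take the median, and multiply by $\beta$. The error is at most
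$$(\sqrt{20}\,b^{-6}+30b^{-9})H\le b^{-5}H,$$
as required.

**Deferred evaluation.** Given the copies of $g$, the coordinates of $w$ are independent. We may therefore store the copies, compute each $w_i$ when it is first needed, and keep that value afterwards. This does not change the distribution of the execution, and the control flow of Algorithms 1 and 2 does not depend on the vectors.

Each vector $p$ or $z$ in these algorithms is a known vector times the exponential of a sum of at most $\bar\jmath T+1\le b^3$ earlier oracle outputs. Each nonzero $x$ is a known convex combination of at most $b^3$ such vectors. So $x_l$ and $z_l$ depend only on coordinate $l$ of $b^{O(1)}$ earlier outputs. Evaluating them costs
$$C_{\rm eval}=\widetilde O\big(b^{O(1)}C\bar\beta\big).$$

We can also run this evaluation in superposition, with fresh calls to Lemma 7 in place of the kept values. With high probability, the fresh and kept values of an output coordinate both satisfy Definition 2, so they differ by at most $2b^{-4}$. A fresh evaluation thus approximates $x_l+z_l$ within a factor $e^{2/b}\le2$.

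**Finding the sample.** It remains to compute $I$. Test an index $l$ by computing a fresh approximation $\tilde q_l$ of $x_l+z_l$ and accepting if $U_l\le2\tau\tilde q_l$. With high probability, this test accepts any member of $I$ and rejects any index outside
$$I^+:=\{l:U_l\le4\tau(x_l+z_l)\}.$$
Since $|x|+|z|\le5b^2$, a Chernoff bound shows that with high probability $I^+$ has at most $k:=40\tau b^2$ elements.

If $k\ge N$, evaluate all indices. Otherwise, split $[N]$ randomly into $k$ buckets. With high probability, each bucket has $\widetilde O(N/k)$ indices, of which $\widetilde O(1)$ lie in $I^+$. In each bucket, use (F4) to search for an accepted index that has not yet been found, and repeat until a search fails.

Each search uses $\widetilde O(\sqrt{N/k})$ tests. With high probability, it succeeds whenever a member of $I$ remains, and each success removes a member of $I^+$. After $\widetilde O(\sqrt{Nk})$ tests we hold a set that contains $I$ and is contained in $I^+$. Evaluating the kept values on this set determines $I$ and $g$ exactly.

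An admissible call therefore costs
$$\widetilde O\big(\sqrt{Nk}\;C_{\rm eval}\big)=\widetilde O\big(b^{O(1)}C\sqrt N\,\bar\beta\,\beta\big).\tag{9}$$

To estimate $|u|$ at the end, form one vector $g$ as in $\mathsf{Diff}(\bar\beta,z,0)$ and sum its first $n$ coordinates. The result is unbiased, with variance at most $|z|/(b^{12}\bar\beta^2)$. This suffices by Chebyshev's inequality.

### B.4 Proof of Proposition 3

Correctness follows from Lemma 6. Every use of Lemma 7 has $\delta\ge b^{-10}/\bar\beta$, so we may take $\delta_0:=1/(8b^{10}\bar\beta)$.

For part (b), let $b:=C_0\log^2(N/\epsilon)$. Then $\delta_0=\widetilde\Omega(\epsilon)$. By (6) and (7), the total cost is $\widetilde O(Cn\epsilon^{-2})$.

For part (a), let $b:=C_0\epsilon^{-\zeta'}\log^2(N/\epsilon)$ for a constant $\zeta'>0$. Then $\bar\jmath=O(1)$ and $T/b=\widetilde O(1)$, so (6) gives $\sum\beta=\widetilde O(b/\epsilon)$. Using the cheaper of (7) and (9), the total cost is
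$$\widetilde O\Big(b^{O(1)}\,C\,\epsilon^{-1}\min\{n,\sqrt n/\epsilon\}\Big).$$
The exponent of $b$ is an absolute constant. Choosing $\zeta'$ to be a small enough multiple of $\zeta$ gives the stated cost and $\delta_0=\widetilde\Omega(\epsilon^{1+\zeta})$. ∎
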